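# A CLASSIFICATION OF THE LINEAR MAPPINGS ON SYMMETRIC CONES THAT ARE METRICALLY REGULAR RELATIVE TO THEIR IMAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffman's error bound says that every linear mapping on the nonnegative orthant is metrically regular relative to its image. We determine all linear mappings with this property on an arbitrary symmetric cone. This covers all linear systems built from nonnegative, second-order and semidefinite blocks. On an irreducible cone, such as the positive semidefinite cone, only three cases occur: the kernel contains an interior point of the cone, the mapping is injective, or it reduces to one strictly positive functional. On every symmetric cone, a linear mapping without the property has no error bound of order greater than $1/2$ that is uniform in the right-hand side. For irreducible cones we give two further classifications. The first lists the linear mappings for which a linear error bound on bounded sets, or strong duality, holds for each feasible right-hand side separately. The second lists the $C^1$ inclusions $g(x)+y\in K$ that are metrically regular relative to their local image.

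**Mathematics Subject Classification.** 49J53, 90C22, 90C31, 90C46.

*Keywords and phrases:* Metric regularity relative to a set, Aubin property relative to a set, Hoffman's error bound, semidefinite programming, symmetric cone, strong duality.

## 1. Introduction

Metric regularity and the Aubin property are the basic forms of Lipschitzian stability in variational analysis, and both are characterized by the Mordukhovich criterion [12]. They require the reference parameter to be interior to the set of parameters for which the problem is solvable. Versions relative to a set remove this requirement [8], and coderivative criteria for them were given in [11, 13, 22]. Thinh, Qin and Yao [20] obtained a criterion for metric regularity relative to a product $\mathscr C\times\mathscr D$ of convex sets. They singled out the case in which $\mathscr D$ is the image of the mapping, where every admissible perturbation is allowed. Such criteria test a given mapping, but they do not tell us which constraint systems pass the test.

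The oldest instance of this property is Hoffman's theorem [7]. Let $K$ be a closed convex cone, let $A$ be a linear mapping, and put $S(b):=\{x\in K\mid Ax=b\}$. If $K$ is polyhedral, then there is $\kappa>0$ such that

$$d(x,S(b))\le\kappa\|Ax-b\|\quad\text{for all }x\in K\text{ and }b\in A(K).\tag{1.1}$$

By homogeneity, (1.1) is exactly metric regularity of $A$ relative to $K\times A(K)$ around the origin. That such an estimate holds for every $A$ is peculiar to polyhedra [21]. For semidefinite and symmetric cones, the known results mostly concern one fixed right-hand side. They give Lipschitzian bounds under the Slater condition [4], Hölderian bounds without it [9, 14, 19], and a description of the systems with strong duality for all objectives [15]. For nonlinear systems, Robinson's condition characterizes ordinary metric regularity [16], while constant rank conditions are sufficient for error bounds [1, 2] and for relative versions of them [10]. We know of no earlier classification of the mappings that satisfy (1.1) on the semidefinite cone.

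In this paper we give this classification for every symmetric cone. We prove the following.

- Estimate (1.1) holds if and only if the extreme rays of $K\cap\operatorname{rge}A^*$ follow a rigid pattern. Each block is entered either always in rank one, and then in every direction, or always in full rank. If (1.1) fails, no uniform bound of order greater than $1/2$ holds (Theorem 3.1).
- For an irreducible cone, (1.1) holds only in the three cases listed in the abstract (Corollary 3.2).
- For an irreducible cone, much of this rigidity remains when the constant may depend on $b$ and on a bounded set containing $x$ (Theorem 4.2). As a consequence, we find all $A$ for which the duality theorem of linear programming holds for all data (Corollary 4.4).
- For an irreducible cone and a $C^1$ mapping $g$, the inclusion $g(x)+y\in K$ is regular relative to its local image under Robinson's condition, in two explicit degenerate cases, and in no other case (Theorem 5.1).

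The obstruction behind these results is topological: a projective space of dimension at least two over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$ is not a sphere. Barvinok [3] used this obstruction to bound the rank of solutions of semidefinite systems, and we borrow the idea from him. Two auxiliary steps also follow known lines. Lemma 2.3 adapts the Carathéodory argument used with constant positive linear dependence conditions [1, 2, 10]. Proposition 4.1 is a version for all right-hand sides of Pataki's criterion [15], proved by facial reduction [5]. A spanning condition tested at a matrix of least rank also appears in the recent study [23] of joint error bounds.

The paper is organized as follows. Section 2 collects facts on symmetric cones and proves a sufficient condition for relative regularity. Section 3 classifies the linear mappings that satisfy (1.1). Section 4 treats error bounds and duality for individual right-hand sides, and Section 5 treats nonlinear systems. Section 6 contains concluding remarks.

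## 2. Preliminaries and auxiliaries

All spaces are finite dimensional and Euclidean. We write $\mathbb B(x,r)$ for the closed ball, $d(x,\Omega)$ for the distance to $\Omega$, and $\operatorname{ri}$ for the relative interior.

Throughout, $E$ is a Euclidean Jordan algebra with product $\circ$, identity $e$ and rank $N$. Its inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ satisfies $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. The set $K:=\{x^2\mid x\in E\}$ is a self-dual cone, and the symmetric cones are the cones of this form. The main example is the space $\mathbb S^n$ of symmetric matrices with $x\circ y=(xy+yx)/2$. There $K$ is the positive semidefinite cone and the idempotents are the orthogonal projectors. We use the following standard facts; see [6, Chapters II–V].

**(J1)** Every $x\in E$ is a real combination of orthogonal primitive idempotents. The sum $\sigma(x)$ of those with nonzero coefficients is the *support* of $x$, and their number is the *rank* of $x$. One has $\sigma(x^2)=\sigma(x)$ and $\|x^2\|\le\|x\|^2$. Moreover, $\|z\|\le\operatorname{tr}z$ for $z\in K$.

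**(J2)** An idempotent $c$ gives the orthogonal Peirce decomposition
$$E=E(c)\oplus H(c)\oplus E(e-c)$$
into the eigenspaces of $x\mapsto c\circ x$ for the eigenvalues $1,\frac12,0$. For matrices these are the two diagonal blocks and the off-diagonal block. The space $E(c)$ is a Euclidean Jordan algebra with identity $c$ and cone $K(c):=K\cap E(c)$, and $E(c)\circ H(c)\subset H(c)$. We write $c'\le c$ if $c'\in E(c)$. Then $x\in E(c)$ if and only if $\sigma(x)\le c$.

**(J3)** The faces of $K$ are the cones $K(c)$. For $z\in K$ one has $z\in\operatorname{ri}K(\sigma(z))$ and $K\cap z^\perp=K(e-\sigma(z))$. For $z,z'\in K$, the support of $z+z'$ is the least upper bound of $\sigma(z)$ and $\sigma(z')$.

**(J4)** The operator $Q_xy:=2x\circ(x\circ y)-x^2\circ y$ maps $K$ into $K$, has range $E(\sigma(x))$, and satisfies $Q_{Q_xy}=Q_xQ_yQ_x$. For an idempotent $c$, the operator $Q_c$ is the orthogonal projection onto $E(c)$. The commutator of two multiplication operators is a derivation, and the exponential of a derivation is an automorphism.

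**(J5)** $E$ is a direct sum of simple ideals $E_1,\dots,E_p$, called *blocks*, with identities $e_i$ and ranks $n_i$. The cone $K$ is *irreducible* if $p=1$. The *rank vector* of $x$ lists the ranks of its components $x_i\in E_i$. The idempotents with a given rank vector form a compact connected real-analytic manifold.

**(J6)** Let $E$ be simple of rank $n\ge2$, with Peirce constant $\mathsf d\ge1$. If $c$ has rank $r\ge1$, then $E(c)$ is simple of rank $r$ and $\dim H(c)=\mathsf d\,r(n-r)$. The primitive idempotents form a manifold of dimension $\mathsf d(n-1)$. For $n\ge3$ it is $\mathbb{RP}^{n-1}$, $\mathbb{CP}^{n-1}$, $\mathbb{HP}^{n-1}$ or $\mathbb{OP}^2$, and so it is not homeomorphic to a sphere.

By (J1), (J5) and analyticity, every nonempty relatively open set of primitive idempotents of a simple algebra spans that algebra.

We also use two consequences of the *Slater condition*, which says that an affine subspace $M$ meets $\operatorname{int}K$. First, on each bounded subset of $K$ one has $d(x,M\cap K)\le\kappa\,d(x,M)$ for some $\kappa$ [4]. Second, if a linear function has a finite infimum over $M\cap K$, then the dual problem has an optimal solution with the same value [17, Section 31].

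**Definition 2.1** (cf. [20, Definition 3.1]). A multifunction $F$ is *metrically regular relative to* $\mathscr C\times\mathscr D$ around $(\bar x,\bar y)\in\operatorname{gph}F\cap(\mathscr C\times\mathscr D)$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$d(x,F^{-1}(y)\cap\mathscr C)\le\kappa\,d(y,F(x)\cap\mathscr D)\quad\text{for all }x\in U\cap\mathscr C,\ y\in V\cap\mathscr D.$$
We do not require $\mathscr D$ to be closed.

Let $g:\mathbb R^l\to E$ be of class $C^1$ with $g(\bar x)\in K$, and put $F(x):=K-g(x)$. We call $F$ *metrically regular relative to its local image* around $(\bar x,0)$ if Definition 2.1 holds with $\mathscr C=\mathbb R^l$ and $\mathscr D=F(U)$ for some neighborhood $U$ of $\bar x$. After shrinking $U$, this reads

$$d(x,F^{-1}(y))\le\kappa\,d(g(x)+y,K)\quad\text{for all }x\in U,\ y\in V\cap F(U).\tag{2.1}$$

For an idempotent $c\neq0$ we define

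$$\delta(x,c):=\min\{\|\nabla g(x)^*z\|\mid z\in K(c),\ \operatorname{tr}z=1\}.\tag{2.2}$$

This function is continuous. Indeed, let $c_j\to c$. Limits of elements of $K(c_j)$ lie in $K(c)$, and each $z\in K(c)$ is the limit of $Q_{c_j}z\in K(c_j)$.

Let $W\subset E$ be a subspace and $\Lambda:=W\cap K$. We call an idempotent $c$ *dependent* if $W\cap K(c)\ne\{0\}$. A minimal dependent idempotent is called a *circuit*.

**Lemma 2.2.** *Let $0\ne z\in\Lambda$ and $c=\sigma(z)$. The following assertions hold.*

(i) *The set $B(c):=\{z'\in\Lambda\cap K(c)\mid\operatorname{tr}z'=1\}$ is compact and convex, of dimension $\dim(W\cap E(c))-1$. Its relative boundary $\partial B(c)$ consists of its points with support different from $c$.*

(ii) *The element $z$ generates an extreme ray of $\Lambda$ if and only if $W\cap E(c)=\mathbb Rz$, and this holds if and only if $c$ is a circuit.*

*Proof.* Assertion (i) holds because $W$ meets $\operatorname{ri}K(c)$; see [17, Corollary 6.5.1]. If $W\cap E(c)=\mathbb Rz$, then $\mathbb R_+z=\Lambda\cap K(c)$ is a face of $\Lambda$, and no $c'<c$ is dependent. Otherwise $B(c)$ has positive dimension, and $z/\operatorname{tr}z$ lies between two points of $\partial B(c)$. Then $z$ is not extreme and $c$ is not minimal. □

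Thus the circuits are exactly the supports of the extreme rays of $\Lambda$.

**Lemma 2.3.** *Suppose that there are $\eta,\delta_0>0$ such that $\delta(x,c)\notin(0,\delta_0)$ whenever $\|x-\bar x\|\le\eta$ and $c\neq 0$ is an idempotent with $\langle c,g(\bar x)\rangle\le\eta$. Then (2.1) holds with $\kappa=2/\delta_0$ and suitable $U$ and $V$.*

*Proof.* Choose $r\in(0,\eta/4]$ such that, for $x',x''\in\mathbb B(\bar x,4r)$,
$$\|\nabla g(x')-\nabla g(x'')\|\le\delta_0/2\quad\text{and}\quad\sqrt N\,(\|g(x')-g(\bar x)\|+r)\le\eta.$$
Put $U:=\mathbb B(\bar x,r)$ and $V:=\mathbb B(0,r)$. Take $x\in U$ and $y\in V\cap F(U)$. Let $\hat x$ be a point of $F^{-1}(y)$ nearest to $x$, so that $\hat x\in\mathbb B(\bar x,3r)$. Let $x_j$ minimize
$$x'\mapsto\|x'-x\|^2+\|x'-\hat x\|^2+j\,d(g(x')+y,K)^2$$
over $\mathbb B(\bar x,4r)$. The minimum is at most $\|\hat x-x\|^2$. Hence every cluster point of $(x_j)$ belongs to $F^{-1}(y)$ and equals $\hat x$.

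Let $s_j$ be the projection of $g(x_j)+y$ onto $K$. For large $j$, stationarity shows that $z_j:=j(s_j-g(x_j)-y)$ satisfies

$$z_j\in K,\qquad\langle z_j,s_j\rangle=0,\qquad\nabla g(x_j)^*z_j=2x_j-x-\hat x.\tag{2.3}$$

Replace $z_j$ by a solution of (2.3) of least trace. If $z_j\ne0$, then $\delta(x_j,\sigma(z_j))>0$. Otherwise we could lower the trace by subtracting a small nonzero element of $K(\sigma(z_j))\cap\ker\nabla g(x_j)^*$. Moreover,
$$\langle\sigma(z_j),g(\bar x)\rangle\le\sqrt N\,\|s_j-g(\bar x)\|\le\eta.$$
The hypothesis therefore gives $\delta_0\operatorname{tr}z_j\le\|2x_j-x-\hat x\|$. A cluster point $z\in K$ of $(z_j)$ satisfies
$$\langle z,g(\hat x)+y\rangle=0,\qquad\nabla g(\hat x)^*z=\hat x-x,\qquad\delta_0\|z\|\le\|\hat x-x\|.$$
It follows that
$$\|\hat x-x\|^2=\langle z,\nabla g(\hat x)(\hat x-x)\rangle\le-\langle z,g(x)+y\rangle+\tfrac{\delta_0}2\|z\|\,\|\hat x-x\|\le\|z\|\,d(g(x)+y,K)+\tfrac12\|\hat x-x\|^2.$$
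This yields $\|\hat x-x\|\le(2/\delta_0)\,d(g(x)+y,K)$. □

## 3. Metric regularity relative to the image of linear mappings

In this section and the next, $A:E\to\mathbb R^m$ is linear and
$$L:=\ker A,\qquad W:=\operatorname{rge}A^*=L^\perp,\qquad\Lambda:=W\cap K.$$
Dependence and circuits refer to this $W$. We measure the stability of $S$ on a bounded set by
$$\omega(t):=\sup\{d(x,S(b))\mid x\in K\cap(e-K),\ b\in A(K),\ \|Ax-b\|\le t\}.$$

**Theorem 3.1.** *For a linear mapping $A$ on an arbitrary symmetric cone $K$, the following statements are equivalent.*

(i) *$A$ is metrically regular relative to $K\times A(K)$ around $(0,0)$, that is, (1.1) holds.*

(ii) *$\liminf_{t\to0^+}\omega(t)/\sqrt t=0$.*

(iii) *Whether an idempotent is dependent is determined by its rank vector.*

(iv) *There are a set $I\subset\{1,\dots,p\}$ and a family $\mathscr J$ of nonempty subsets of $\{1,\dots,p\}$ with the following property. The circuits are exactly the idempotents $c$ such that $J:=\{i\mid c_i\ne0\}$ belongs to $\mathscr J$, the component $c_i$ is primitive for $i\in J\cap I$, and $c_i=e_i$ for $i\in J\setminus I$.*

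*Proof.* For the inclusion mapping $g:L\to E$, the function (2.2) is
$$\delta(c)=\min\{d(z,W)\mid z\in K(c),\ \operatorname{tr}z=1\}.$$
It vanishes exactly at the dependent idempotents. The implication (i) ⇒ (ii) is clear.

"(ii) ⇒ (iii)". Suppose that (iii) fails. By (J5) and continuity, the function $\delta$ takes every sufficiently small positive value. Fix such a value $\delta$ with $\delta^2\le1/(2N)$. Let $z$ be a corresponding minimizer, put $c:=\sigma(z)$, and let $v$ be the projection of $z$ onto $L$. Then $\|v\|=\delta$ and $\langle v,z\rangle=\delta^2$.

Since $z\in\operatorname{ri}K(c)$, optimality shows that $v$ is orthogonal to the traceless elements of $E(c)$. Hence
$$v=\delta^2c+w+v_0\quad\text{with }w\in H(c),\ v_0\in E(e-c).$$
Put $\bar x:=e-c$ and $h:=w+v_0/2$, so that $\|h\|\le\delta$. By (J2),
$$x':=(\bar x+\tfrac14h)^2=\bar x+\tfrac14v-\tfrac14\delta^2c+\tfrac1{16}h^2\in K.$$
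Since $Av=0$, the point $b:=Ax'$ satisfies $\|A\bar x-b\|\le\sqrt N\,\|A\|\,\delta^2$.

The element $\xi:=z-v$ lies in $W$. It satisfies $\|\xi\|\le1$ and $\langle\xi,c\rangle=1-\delta^2\operatorname{tr}c\ge\frac12$. For every $x\in S(b)$ we therefore have
$$\langle\xi,x-\bar x\rangle=\langle\xi,x'-\bar x\rangle\le-\tfrac18\delta^2+\tfrac1{16}\delta^2=-\tfrac1{16}\delta^2.$$
On the other hand,
$$\langle\xi,x-\bar x\rangle=\langle z,x\rangle-\langle v,x-\bar x\rangle\ge-\delta\|x-\bar x\|.$$
Thus $\omega(\sqrt N\,\|A\|\,\delta^2)\ge\delta/16$ for all small $\delta>0$. This contradicts (ii).

"(iii) ⇒ (i)". On each of the finitely many compact manifolds in (J5), the function $\delta$ is either identically zero or everywhere positive. So Lemma 2.3 applies to the inclusion $g:L\to E$ at the origin. By homogeneity there is $\kappa$ with the following property: for every $y\in K+L$, some $v\in L$ satisfies $y+v\in K$ and $\|v\|\le\kappa\,d(y,K)$.

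Given $x\in K$ and $b\in A(K)$, apply this to $y:=x+A^\dagger(b-Ax)$, where $A^\dagger$ is the pseudoinverse. Then $y+v\in S(b)$ and
$$\|y+v-x\|\le(1+\kappa)\|A^\dagger\|\,\|Ax-b\|.$$

"(iv) ⇒ (iii)". An idempotent is dependent if and only if it dominates a circuit. Under (iv), this depends only on its rank vector.

"(iii) ⇒ (iv)". By (iii), being a circuit also depends only on the rank vector. It therefore suffices to prove the following two claims.

*Claim 1. If $c$ is a circuit, then $c_i$ has rank $0$, $1$ or $n_i$.*

Suppose that $2\le\operatorname{rank}c_i<n_i$. Add to $c$ a primitive idempotent of $E_i$ orthogonal to $c$, and call the result $a$. Let $\mathscr P$ be the manifold of primitive idempotents of the simple algebra $E(a_i)$, whose rank is at least three.

For $f\in\mathscr P$, the idempotent $a-f$ is a circuit. By Lemma 2.2 there is a unique $z(f)\in\Lambda\cap K(a-f)$ of trace one, and its support is $a-f$. The mapping $f\mapsto z(f)$ is injective. It is continuous because its graph is compact. For $f\ne f'$, the sum $z(f)+z(f')$ has support $a$. So Lemma 2.2 (i) applies to $a$, and $z(\mathscr P)\subset\partial B(a)$. In particular, $\partial B(a)$ is an infinite sphere, hence connected.

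Let $z\in\partial B(a)$ be close to some $z(f)$. For $j\ne i$, the component $z_j$ has support $a_j$. Hence $\sigma(z_i)\ne a_i$, so $z\in K(a-f')$ for some $f'\in\mathscr P$, and then $z=z(f')$. Thus the compact set $z(\mathscr P)$ is open in $\partial B(a)$, and so it equals $\partial B(a)$. This makes $\mathscr P$ homeomorphic to a sphere, contrary to (J6).

*Claim 2. If $n_i\ge2$, there cannot be both a circuit of rank one in $E_i$ and a circuit of rank $n_i$ in $E_i$.*

Let $E'$ be the sum of the other blocks. We first record a consequence of (iii).

$(*)$ If $f+h$ is a circuit, with $f\in E_i$ primitive and $h\in E'$, then for every primitive $f'\in E_i$ there is $z'\in\operatorname{ri}K(h)$ with $f'+z'\in\Lambda$.

Suppose that $f+h$ is such a circuit. Suppose also that $\zeta+\zeta'$ generates an extreme ray of $\Lambda$, where $\zeta\in\operatorname{ri}K(e_i)$ and $\zeta'\in E'$. Put $a:=\sigma(h+\zeta')$. For $\epsilon>0$, set $q:=a-\sigma(\zeta')+\epsilon a\in\operatorname{ri}K(a)$, and consider the problem

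$$\text{minimize }\langle q,z'\rangle\quad\text{subject to }z'\in K(a),\ f+z'\in W.\tag{3.1}$$

By $(*)$ and linearity, for each $x\in E_i$ there is $x'\in E(h)$ with $x+x'\in W$. Take such an $x'$ for $x=\zeta$, and take $z'\in\operatorname{ri}K(h)$ with $f+z'\in W$. For small $\tau>0$, the point $(z'-\tau x')+\tau\zeta'$ is feasible for (3.1) and has support $a$. So the Slater condition holds in $E(a)$.

The objective of (3.1) is coercive on $K(a)$. Hence there are a solution $z_\epsilon$ and a multiplier $s\in K(a)$ such that
$$\langle s,z_\epsilon\rangle=0\quad\text{and}\quad q-s\perp W\cap E(a).$$
Consequently, the formula
$$\ell(x):=\langle q-s,x'\rangle,\quad\text{where }x'\in E(a)\text{ and }x+x'\in W,$$
defines a linear functional on $E_i$.

Write $f+z_\epsilon$ as a sum of generators of extreme rays of $\Lambda$. One of them has support $f+h'$ with $h'\le\sigma(z_\epsilon)$, and so $s\perp K(h')$. Applying $(*)$ to this circuit gives $\ell(f')\ge0$ for all primitive $f'\in E_i$. Hence $\ell\ge0$ on $K(e_i)$. Choose $\gamma>0$, independent of $\epsilon$, with $\zeta-\gamma f\in K$. Then
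$$\gamma\langle q,z_\epsilon\rangle=\gamma\ell(f)\le\ell(\zeta)=\langle q-s,\zeta'\rangle\le\langle q,\zeta'\rangle=\epsilon\operatorname{tr}\zeta'.$$
Therefore $z_\epsilon$ stays bounded and $\langle a-\sigma(\zeta'),z_\epsilon\rangle\to0$ as $\epsilon\to0^+$. A cluster point $z'$ satisfies $z'\in K(\sigma(\zeta'))$ and $f+z'\in\Lambda$. The support of $f+z'$ is strictly smaller than the circuit $e_i+\sigma(\zeta')$, which is impossible.

Both claims are proved. Statement (iv) follows when $I$ is the set of blocks in which some circuit has rank one. □

**Corollary 3.2.** *Let $K$ be irreducible, for example a positive semidefinite cone or a second-order cone of dimension at least three. Then (1.1) holds if and only if one of the following conditions holds:*

(a) *$\ker A$ meets $\operatorname{int}K$;*

(b) *$A$ is injective;*

(c) *$\operatorname{rge}A^*$ is spanned by one element of $\operatorname{int}K$.*

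*In every other case there is $\gamma>0$ such that $\omega(t)\ge\gamma\sqrt t$ for all small $t>0$.*

*Proof.* For $p=1$, statement (iv) of Theorem 3.1 leaves three possibilities. There may be no circuit, which means $\Lambda=\{0\}$ and is equivalent to (a) by separation. All primitive idempotents may be circuits, which means $W=E$. Finally, $e$ may be a circuit, which is (c) by Lemma 2.2. The last assertion is the negation of Theorem 3.1 (ii). □

**Remark 3.3.** For $K=\mathbb R^p_+$, each rank vector belongs to exactly one idempotent. Statement (iii) is then automatic, and Theorem 3.1 reduces to Hoffman's theorem.

The next examples show that the exponent $1/2$ is sharp, and that products of cones admit more regular systems than one block does.

**Example 3.4.** Let $A=\operatorname{diag}$ on $\mathbb S^n$ with $n\ge2$. None of (a)–(c) holds. Write $x\in K$ as $DRD$, where $D$ is diagonal and nonnegative and $R\in K$ has unit diagonal. For $b\ge0$, put $D':=\operatorname{Diag}(\sqrt{b_1},\dots,\sqrt{b_n})$. Then $D'RD'\in S(b)$, which gives $\omega(t)=O(\sqrt t)$. So $\omega(t)$ has exact order $\sqrt t$.

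**Example 3.5.** Let $E=\mathbb S^n\times\mathbb S^k$ and $A(x_1,x_2)=\Phi x_1+x_2$, where $\Phi:\mathbb S^n\to\mathbb S^k$ is linear. Then $W=\{(\Phi^*z,z)\mid z\in\mathbb S^k\}$.

- Suppose that $\Phi^*$ maps nonzero positive semidefinite matrices to positive definite ones. This is an open condition on $\Phi$. The circuits are the pairs $(e_1,f)$ with $f$ primitive, so (1.1) holds. The Slater condition fails for every singular $b\in A(K)$.
- Suppose that $n=k\ge2$ and that $\Phi$ is the identity. For primitive $f$ and $f'$, the pair $(f,f')$ is dependent only if $f=f'$. So (1.1) fails.

## 4. Error bounds and duality for each right-hand side

We now let the constant depend on $b$. For $q\in E$, consider the dual pair
$$(P)\quad\inf\{\langle q,x\rangle\mid x\in S(b)\},\qquad\qquad(D)\quad\sup\{\langle b,y\rangle\mid q-A^*y\in K\}.$$

**Proposition 4.1.** *For an arbitrary symmetric cone, the following statements are equivalent.*

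(i) *For each $b\in A(K)$ and each bounded set $\Omega\subset K$, there is $\kappa$ such that $d(x,S(b))\le\kappa\|Ax-b\|$ for all $x\in\Omega$.*

(ii) *For all $b$ and $q$ such that $(P)$ has a finite value, $(D)$ has an optimal solution with the same value.*

(iii) *For every $z\in\Lambda$, its support $c$ satisfies the two equivalent inclusions*

$$H(c)\subset W+E(c),\qquad L\cap E(c)^\perp\subset E(e-c).\tag{4.1}$$

*Proof.* The two inclusions are equivalent by taking orthogonal complements. Let $z\in\Lambda$, $c=\sigma(z)$, $\bar x=e-c$ and $b=A\bar x$. Every $x\in S(b)$ satisfies $\langle z,x\rangle=\langle z,\bar x\rangle=0$. Hence $S(b)\subset K(e-c)$.

"(i) ⇒ (iii)". Let $v=w+v_0\in L$ with $w\in H(c)$ and $v_0\in E(e-c)$. The points
$$x_t:=(\bar x+t(w+v_0/2))^2=\bar x+tv+O(t^2)$$
satisfy $\|Ax_t-b\|=O(t^2)$ and $d(x_t,S(b))\ge t\|w\|-O(t^2)$. Hence $w=0$.

"(ii) ⇒ (iii)". For $q=w\in H(c)$, the value of $(P)$ is zero. A dual solution $y$ gives $s:=w-A^*y\in K$ with $\langle s,\bar x\rangle=0$. Thus $s\in E(c)$ and $w\in W+E(c)$.

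"(iii) ⇒ (i) and (ii)". We first note a consequence of (4.1).

$(**)$ Let $z\in\Lambda$ have support $c$, and let $z'\in K(e-c)$ be orthogonal to $L\cap E(e-c)$. Then $z'+s\in\Lambda$ for some $s\in\operatorname{ri}K(c)$.

Indeed, (4.1) gives $z'\in(L\cap E(c)^\perp)^\perp=W+E(c)$, and it remains to add a large multiple of $z$.

Fix $b\in A(K)$. Among the elements of $\Lambda$ that are orthogonal to $S(b)$, choose $z=A^*y_0$ with maximal support $c$. Put $a:=e-c$. Then $S(b)\subset K(a)$ and $\langle b,y_0\rangle=0$.

If $S(b)$ missed $\operatorname{ri}K(a)$, separation in $E(a)$ would give a nonzero $z'\in K(a)$ orthogonal to $S(b)$ and to $L\cap E(a)$. By $(**)$, this contradicts the maximality of $c$. So the Slater condition holds in $E(a)$.

By (4.1), each $w\in H(c)$ has the form $A^*y_w+s_w$ with $s_w\in E(c)$. Pairing with a point of $S(b)$ gives $\langle b,y_w\rangle=0$. There is a constant $C$ such that, for all $x\in K$,
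$$\|Q_cx\|\le C\langle z,x\rangle=C\langle y_0,Ax-b\rangle,\qquad\langle w,x\rangle=\langle y_w,Ax-b\rangle+\langle s_w,Q_cx\rangle.$$
Letting $w$ run through a basis of $H(c)$, we obtain $\|x-Q_ax\|\le C'\|Ax-b\|$. Since $Q_ax\in K(a)$, the error bound under the Slater condition in $E(a)$ now gives (i).

Finally, suppose that $(P)$ has a finite value. Duality in $E(a)$ gives $y$ such that $Q_a(q-A^*y)\in K(a)$ and $\langle b,y\rangle$ equals this value. Let $w$ be the component of $q-A^*y$ in $H(c)$. For large $t$, the vector $y+y_w-ty_0$ is feasible for $(D)$ and has the same objective value. This proves (ii). □

Condition (4.1) is imposed at every point of $\Lambda$. For an irreducible cone, we can find all subspaces $L$ that satisfy it.

**Theorem 4.2.** *Let $K$ be irreducible. The statements of Proposition 4.1 hold if and only if there are orthogonal idempotents $a$ and $c$, possibly zero, and an element $z\in\operatorname{ri}K(c)$ such that*

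$$L\subset E(a+c),\qquad Q_cL=E(c)\cap z^\perp,\qquad L\cap E(c)^\perp\subset E(a),\qquad L\cap\operatorname{ri}K(a)\ne\emptyset.\tag{4.2}$$

*In particular, if the sets $S(b)$ are bounded, these statements hold if and only if*

$$L=E(c)\cap z^\perp\quad\text{for some idempotent }c\text{ and some }z\in\operatorname{ri}K(c).\tag{4.3}$$

*Proof. Necessity.* Assume statement (iii) of Proposition 4.1. Let $u$ be an idempotent of least rank with $L\subset E(u)$. The cone $\Lambda\cap E(u)$ contains no primitive idempotent $f$. Otherwise $L\perp E(f)$, and (4.1) would give $L\subset E(u-f)$.

The main step is to show that

$$\dim(\Lambda\cap E(u))\le1.\tag{4.4}$$

Suppose not. Choose an idempotent $u'\le u$ of least rank $k$ such that $\dim(\Lambda\cap E(u'))\ge2$. By minimality, $\Lambda$ contains an element $z^0$ with support $u'$. Put $W':=W\cap E(u')$. By Lemma 2.2, $\Sigma:=\partial B(u')$ is a sphere of dimension $\dim W'-2$.

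*Step 1: a dimension count.* Let $z\in\Sigma$ have support $c$ and rank $r$. Then $2\le r\le k-1$. The minimality of $k$ and Lemma 2.2 (i) give $W\cap E(c)=\mathbb Rz$.

By (4.1), for each $w\in H(c)\cap E(u')$ there is $\xi_w\in W'\cap(w+E(c))$. The elements $z$, $z^0$ and $\xi_w$, with $w$ running through a basis, are linearly independent. Hence

$$\dim W'\ge2+\mathsf d\,r(k-r).\tag{4.5}$$

Equality holds if $r=k-1$, because $E(c)$ then has codimension $1+\mathsf d(k-1)$ in $E(u')$.

*Step 2: some point of $\Sigma$ has rank $k-1$.* Take $z$ and $c$ as in Step 1, a primitive idempotent $f\le u'-c$, and a nonzero $w\in H(c)\cap E(c+f)$. Then $w\in H(f)$. Adding a large multiple of $z$ to $\xi_w$, we obtain
$$\xi=w+s\in W'\quad\text{with }s\in K(c).$$
Since $\langle\xi,f\rangle=0$ and $f\circ\xi=w/2\ne0$, we have $\xi\notin K$ by (J3).

Let $\tau>0$ be the least number such that $z':=\xi+\tau z^0\in K$. Then $\langle z',f\rangle>0$, so $z'\neq0$. The minimality of $\tau$ gives $h:=u'-\sigma(z')\ne0$.

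Suppose that $h$ has rank at least two. By (J4), the operator $Q_{Q_hf}=Q_hQ_fQ_h$ has rank at most one, so the element $Q_hf$ has rank at most one. Hence some nonzero $x\in K(h)$ satisfies $\langle x,f\rangle=\langle x,Q_hf\rangle=0$. Then $x\in E(e-f)$, so $\langle w,x\rangle=0$, and
$$0=\langle z',x\rangle=\langle s,x\rangle+\tau\langle z^0,x\rangle>0.$$
This contradiction shows that $h$ is primitive. So $z'/\operatorname{tr}z'\in\Sigma$ has rank $k-1$.

*Step 3: the topological obstruction.* Steps 1 and 2 give $\dim W'=2+\mathsf d(k-1)$. By (4.5), the rank $r$ of every point of $\Sigma$ satisfies $r(k-r)\le k-1$. Since $2\le r\le k-1$, this forces $r=k-1$ and $k\ge3$.

Thus $z\mapsto u'-\sigma(z)$ maps $\Sigma$ into the manifold of primitive idempotents of $E(u')$. This mapping is continuous because the rank is constant, and it is injective by Step 1. Both spaces are compact connected manifolds of dimension $\mathsf d(k-1)$. By invariance of domain, the mapping is a homeomorphism. This contradicts (J6) and proves (4.4).

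Now write $\Lambda\cap E(u)=\mathbb R_+z$, where $z$ may be zero. Put $c:=\sigma(z)$ and $a:=u-c$. Then $W\cap E(c)=\mathbb Rz$, which means that $Q_cL=E(c)\cap z^\perp$. The third relation in (4.2) follows from (4.1).

If $L$ missed $\operatorname{ri}K(a)$, some nonzero $z'\in K(a)$ would be orthogonal to $L\cap E(a)=L\cap E(e-c)$. By $(**)$, the cone $\Lambda\cap E(u)$ would contain an element with support larger than $c$. This is impossible, so (4.2) holds.

*Sufficiency.* Assume (4.2) and put $u:=a+c$. Let $\zeta\in\Lambda$ and $\zeta':=Q_u\zeta$. Since $L\subset E(u)$, we have $\zeta'\in\Lambda$. This element is orthogonal to a point of $\operatorname{ri}K(a)$, so it lies in $E(c)$. It is also orthogonal to $Q_cL$, so it is a multiple of $z$. Thus $c':=\sigma(\zeta')$ equals $0$ or $c$.

Let $v\in L$ be orthogonal to $E(\sigma(\zeta))$. By (J4),
$$E(c')=Q_uQ_\zeta Q_uE\subset Q_uE(\sigma(\zeta)).$$
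Since $Q_uv=v$, it follows that $v\perp E(c')$. By (4.2), $v\in E(u-c')$. Every $x\in K(u-c')$ satisfies $\langle x,\zeta\rangle=\langle x,\zeta'\rangle=0$. Hence $E(u-c')\subset E(e-\sigma(\zeta))$, and (4.1) holds for $\zeta$.

Finally, the sets $S(b)$ are bounded if and only if $L\cap K=\{0\}$. In that case (4.2) forces $a=0$ and becomes (4.3). □

**Remark 4.3.** For $E=\mathbb S^n$, condition (4.2) says that, after a congruence, $L$ consists of the matrices
$$\begin{pmatrix}X+\Gamma(T)&\Theta(T)&0\\ \Theta(T)^\top&T&0\\0&0&0\end{pmatrix}.$$
Here $T$ runs through all traceless symmetric matrices of some order, $X$ runs through a subspace containing a positive definite matrix, and $\Gamma$ and $\Theta$ are linear. Any of the three diagonal blocks may be absent. The subspaces (4.3) with $2\le\operatorname{rank}c<n$ give a linear error bound on bounded sets for each $b$. By Corollary 3.2, they do not satisfy (1.1).

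Absence of a duality gap for all data was studied in [18]. We can now decide when the full duality theorem of linear programming holds.

**Corollary 4.4.** *Let $K$ be irreducible. The following statements are equivalent.*

(i) *For all $b$ and $q$, if one of $(P)$ and $(D)$ has a finite value, then both have optimal solutions and their values are equal.*

(ii) *One of the subspaces $\ker A$ and $\operatorname{rge}A^*$ has the form $E(c)\cap z^\perp$ with $z\in\operatorname{ri}K(c)$.*

*Proof.* If $(D)$ has a finite value, then $b=Ax_0$ for some $x_0$. Problem $(D)$ then amounts to minimizing $\langle x_0,s\rangle$ over $s\in(q+W)\cap K$. So (i) means that statement (iii) of Proposition 4.1 holds both as stated and with $L$ and $W$ exchanged.

If $L$ has the form (4.3), the first of these conditions holds by Theorem 4.2. The second is trivial because $L\cap K=\{0\}$. By symmetry, (ii) implies (i).

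Conversely, assume (i). By Theorem 4.2 it suffices to show that $L\cap K$ or $W\cap K$ is trivial. Suppose that they contain elements with nonzero supports $a$ and $c$, respectively. These idempotents are orthogonal. Choose a nonzero $w\in H(c)\cap E(a+c)$ and, by (4.1), an element $\xi\in W\cap(w+E(c))$. Then $\xi\perp E(a)$, while $a\circ\xi=w/2\ne0$. This violates (4.1) with $L$ and $W$ exchanged. □

## 5. Metric regularity relative to the local image of nonlinear systems

We return to the multifunction $F(x)=K-g(x)$, where $g:\mathbb R^l\to E$ is of class $C^1$ and $g(\bar x)\in K$. Put
$$\bar c:=e-\sigma(g(\bar x)),\qquad W(x):=\ker\nabla g(x)^*.$$
For matrices, $\bar c$ is the projector onto the kernel of $g(\bar x)$.

Robinson's condition at $\bar x$ reads $K(\bar c)\cap W(\bar x)=\{0\}$. By [16], it implies that $0\in\operatorname{int}F(U)$ for every neighborhood $U$ of $\bar x$.

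**Theorem 5.1.** *Let $K$ be irreducible. Then $F$ is metrically regular relative to its local image around $(\bar x,0)$ if and only if one of the following conditions holds:*

(a) *Robinson's condition holds at $\bar x$;*

(b) *$g$ is constant near $\bar x$;*

(c) *the range of $Q_{\bar c}\nabla g(\bar x)$ is $E(\bar c)\cap\bar z^\perp$ for some nonzero $\bar z\in\operatorname{ri}K(\bar c)$, and $\nabla g(x)$ has rank $\dim E(\bar c)-1$ for all $x$ near $\bar x$.*

*Proof. Sufficiency.* We verify the hypothesis of Lemma 2.3. If it fails, there are $x_j\to\bar x$ and idempotents $c_j\to c\le\bar c$ such that $\delta(x_j,c_j)>0$ and $\delta(\bar x,c)=0$. This is impossible under (a) or (b).

Under (c), we have $W(\bar x)\cap E(\bar c)=\mathbb R\bar z$, and so $c=\bar c$. For large $j$, the dimension of $E(c_j)$ exceeds the rank of $\nabla g(x_j)$. Hence there are unit vectors $z_j\in W(x_j)\cap E(c_j)$. After changing signs, they converge to $\bar z/\|\bar z\|$. Then $z_j+e-c_j$ converges to a point of $\operatorname{int}K$, so $z_j\in K(c_j)$ for large $j$. This gives $\delta(x_j,c_j)=0$, a contradiction.

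*Necessity.* Assume (2.1). We first show that

$$0\neq c\le\bar c\ \text{ and }\ \delta(\bar x,c)=0\quad\Longrightarrow\quad\delta(x,c')=0\ \text{ for all }(x,c')\text{ near }(\bar x,c).\tag{5.1}$$

Otherwise there are $(x_j,c_j)\to(\bar x,c)$ with $0<\delta_j:=\delta(x_j,c_j)\to0$. Let $z_j$ attain the minimum in (2.2). Put
$$s_j:=Q_{e-c_j}g(\bar x)+j^{-1}(e-c_j),\qquad y_j:=s_j-g(x_j).$$
Then $\sigma(s_j)=e-c_j$ and $y_j\to0$. Since $\delta_j>0$, Robinson's condition holds for $g+y_j$ at $x_j$. Hence $y_j$ is interior to $V\cap F(U)$ for large $j$.

Fix such a $j$. For small $\tau>0$, inequality (2.1) gives $x_\tau\in F^{-1}(y_j-\tau c_j)$ with $\|x_\tau-x_j\|\le\kappa\sqrt N\,\tau$. Therefore
$$0\le\langle z_j,g(x_\tau)+y_j-\tau c_j\rangle=\langle z_j,g(x_\tau)-g(x_j)\rangle-\tau\le(\kappa\sqrt N\,\delta_j-1)\tau+o(\tau).$$
This contradicts $\delta_j\to0$ and proves (5.1).

Suppose now that (a) fails. Consider the subspace $\bar W:=W(\bar x)\cap E(\bar c)$ of the simple algebra $E(\bar c)$. By (5.1) and the continuity of $\delta$, its dependent idempotents form an open and closed set. So $\bar W$ satisfies statement (iii) of Theorem 3.1. Corollary 3.2 leaves two cases.

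*Case 1. $\bar W=E(\bar c)$.* Take a primitive $f\le\bar c$. By (5.1), for $x$ near $\bar x$ the subspace $W(x)$ contains all primitive idempotents of $E$ near $f$. These span $E$. Hence $\nabla g(x)=0$, and (b) holds.

*Case 2. $\bar W=\mathbb R\bar z$ with $\bar z\in\operatorname{ri}K(\bar c)$.* This gives the first part of (c). For $(x,c)$ near $(\bar x,\bar c)$, the space $W(x)\cap E(c)$ has dimension at most one by upper semicontinuity, and it is nonzero by (5.1). Its generator of trace one is close to $\bar z/\operatorname{tr}\bar z$, so it lies in $\operatorname{ri}K(c)$. Fix $x$ near $\bar x$ and denote this generator by $z(c)$. It depends continuously on $c$.

The operator $Q_{\bar c}\nabla g(x)$ has rank $\dim E(\bar c)-1$. It remains to prove that every $v\in\operatorname{rge}\nabla g(x)$ with $Q_{\bar c}v=0$ is zero. Write $v=w+v_0$ with $w\in H(\bar c)$ and $v_0\in E(e-\bar c)$. Note that $\langle v,z(c)\rangle=0$ for all $c$ near $\bar c$.

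Consider the derivation $D\zeta:=w\circ(\bar c\circ\zeta)-\bar c\circ(w\circ\zeta)$. For small $t$ we can write
$$z(\exp(tD)\bar c)=\exp(tD)z_t,\quad\text{where }z_t\in E(\bar c)\text{ and }z_t\to z(\bar c)\text{ as }t\to0.$$
Since $v\perp z_t$, we obtain $0=t\langle v,Dz_t\rangle+O(t^2)$. Hence
$$0=\langle v,Dz(\bar c)\rangle=\tfrac12\langle v,w\circ z(\bar c)\rangle=\tfrac12\langle w^2,z(\bar c)\rangle.$$
Thus $\sigma(w)=\sigma(w^2)\le e-\bar c$, and so $w=0$.

Next write $\bar c=c_0+f$ with $f$ primitive, so that $v\in E(e-c_0)$. Let $f'$ be a primitive idempotent of $E(e-c_0)$ near $f$, and put $c:=c_0+f'$. Then $Q_{e-c_0}z(c)$ is a positive multiple of $f'$. Hence $\langle v,f'\rangle=0$. These elements $f'$ span $E(e-c_0)$, so $v=0$. This proves (c). □

**Example 5.2.** Let $E=\mathbb S^3$ and $\bar x=0\in\mathbb R^2$. Take any $C^1$ functions $\varphi_1,\varphi_2,\varphi_3$ that vanish at the origin, and put
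$$g(x)=\begin{pmatrix}x_1&x_2&\varphi_1(x)\\x_2&-x_1&\varphi_2(x)\\\varphi_1(x)&\varphi_2(x)&1+\varphi_3(x)\end{pmatrix}.$$
Here $\bar c=\operatorname{Diag}(1,1,0)$. Robinson's condition fails, but (c) holds with $\bar z=\bar c$. So $F$ is metrically regular relative to its local image.

Now add a third variable $x_3$ to the last diagonal entry. The rank of $\nabla g$ becomes three, and none of (a)–(c) holds. Relative regularity is lost, although the new variable enters only the block of $g(\bar x)$ that is positive definite.

## 6. Conclusion

We have classified the linear mappings that are metrically regular relative to their image on any symmetric cone. All other linear mappings have a uniform error modulus of order at least $\sqrt t$. On one irreducible cone, relative regularity adds only two degenerate cases to the classical regular case, both for linear systems and for $C^1$ inclusions $g(x)+y\in K$. On products of cones it holds for open families of systems that are not regular in the classical sense. Theorems 4.2 and 5.1 are proved only for irreducible cones. Their counterparts for products, and for nonlinear systems with additional equality constraints, are not settled here.

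## References

[1] R. Andreani, G. Haeser, L.M. Mito and H. Ramírez, Sequential constant rank constraint qualifications for nonlinear semidefinite programming with algorithmic applications. *Set-Valued Var. Anal.* **31** (2023) 3.

[2] R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, A relaxed constant positive linear dependence constraint qualification and applications. *Math. Program.* **135** (2012) 255–273.

[3] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* **25** (2001) 23–31.

[4] H.H. Bauschke, J.M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Math. Program.* **86** (1999) 135–160.

[5] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83** (1981) 495–530.

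[6] J. Faraut and A. Korányi, Analysis on Symmetric Cones. Oxford University Press, New York (1994).

[7] A.J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.

[8] A.D. Ioffe, On regularity concepts in variational analysis. *J. Fixed Point Theory Appl.* **8** (2010) 339–363.

[9] B.F. Lourenço, Amenable cones: error bounds without constraint qualifications. *Math. Program.* **186** (2021) 1–48.

[10] P. Mehlitz and L.I. Minchenko, R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. *Set-Valued Var. Anal.* **30** (2022) 179–205.

[11] K.W. Meng, M.H. Li, W.F. Yao and X.Q. Yang, Lipschitz-like property relative to a set and the generalized Mordukhovich criterion. *Math. Program.* **189** (2021) 455–489.

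[12] B.S. Mordukhovich, Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. *Trans. Amer. Math. Soc.* **340** (1993) 1–35.

[13] B.S. Mordukhovich, P. Wu and X. Yang, Relative well-posedness of constrained systems accompanied by variational calculus (2024), arXiv:2212.02727.

[14] M. Nishijima, G. Li and B.F. Lourenço, Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness (2026), arXiv:2608.09013.

[15] G. Pataki, Bad semidefinite programs: they all look the same. *SIAM J. Optim.* **27** (2017) 146–172.

[16] S.M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13** (1976) 497–513.

[17] R.T. Rockafellar, Convex Analysis. Princeton University Press, Princeton (1970).

[18] S.P. Schurr, A.L. Tits and D.P. O'Leary, Universal duality in conic convex optimization. *Math. Program.* **109** (2007) 69–88.

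[19] J.F. Sturm, Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10** (2000) 1228–1248.

[20] V.D. Thinh, X. Qin and J.-C. Yao, A variational approach to stability relative to a set of single-valued and set-valued mappings. *ESAIM: COCV* **30** (2024) 83.

[21] D.W. Walkup and R.J.-B. Wets, A Lipschitzian characterization of convex polyhedra. *Proc. Amer. Math. Soc.* **23** (1969) 167–173.

[22] W. Yao and X. Yang, Relative Lipschitz-like property of parametric systems via projectional coderivatives. *SIAM J. Optim.* **33** (2023) 2021–2040.

[23] Joint error bounds and quadratic growth in nonlinear semidefinite programming. Preprint (2026), arXiv:2612.26632.
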